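# A short proof of the identifiability of generalized gamma mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krylov and Zerubia showed that finite mixtures of generalized gamma distributions (GΓD) with positive power, shape and scale parameters are identifiable. Their argument combines the Mellin transform, asymptotics of the gamma function, an ordering of the parameter space and a general identifiability criterion. We prove the same theorem with none of these tools. The ratio of two different GΓD densities tends to zero or to infinity, so that far in the tail one term of a nontrivial linear combination outweighs all the others. For completeness we also prove the consistency of the log-cumulant estimates for a single GΓD with positive parameters, and the identifiability of mixtures with nonzero powers of either sign.

**Keywords:** *Generalized gamma distribution, finite mixtures, identifiability, linear independence, method of log-cumulants.*

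## 1. INTRODUCTION

The generalized gamma distribution (GΓD) [1] contains the gamma, Weibull and Nakagami laws. Its finite mixtures serve as amplitude models for heterogeneous synthetic aperture radar (SAR) images [2, 3]. Estimating the components of such a model makes sense only if the mixture determines them, that is, if the model is identifiable.

The classical approach to this question is due to Teicher [4], who treated normal and gamma mixtures. One orders the components so that a transform of each dominates the transforms of its successors, and then removes them one by one. Variants appear in [5, 6], and Yakowitz and Spragins [7] showed that identifiability is equivalent to linear independence. Krylov and Zerubia [2] obtained the identifiability of GΓD mixtures from the criterion of [6], and Li et al. [3] later also published a proof. For related families one can work with the densities themselves. Holzmann et al. [8] do so for elliptical distributions, with the exponential power and Kotz laws among their examples, and Ho and Nguyen [9] do so for gamma mixtures.

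Here we derive the theorem of [2], with all three positive parameters free and any number of components, from the fact that a positive power of $r$ outgrows both $\log r$ and every smaller power. The idea of a dominant term is Teicher's, and applying it to densities follows [8, 9]. Our contribution is to reduce the GΓD case to one elementary identity, without having to determine which component dominates.

Section 2 states the identifiability theorem (proof in Appendix A) and two complements (proofs in Appendices B and C). The three proofs are independent. Section 3 compares the main proof with earlier arguments, and Section 4 concludes.

## 2. GENERALIZED GAMMA MIXTURES

For power $\nu>0$, shape $\kappa>0$ and scale $\sigma>0$, the GΓD density is

$$\mathcal G(r|\nu,\kappa,\sigma)=\frac{\nu}{\sigma\Gamma(\kappa)}\left(\frac r\sigma\right)^{\kappa\nu-1}\exp\left[-\left(\frac r\sigma\right)^{\nu}\right],\qquad r>0.\tag{1}$$

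A finite GΓD mixture is a density

$$H(r)=\sum_{i=1}^{K}\alpha_i\,\mathcal G(r|\nu_i,\kappa_i,\sigma_i),\tag{2}$$

where the weights $\alpha_i$ are positive and sum to one, and the triples $(\nu_i,\kappa_i,\sigma_i)$ are pairwise distinct. These densities are continuous on $(0,\infty)$. Hence two mixtures define the same distribution exactly when they agree at every $r>0$.

The main result is Theorem 1 of [2].

**Theorem 1.** Let $H_1$ and $H_2$ be mixtures of the form (2) with positive parameters. If $H_1\equiv H_2$, then they have the same number of components and, up to a permutation, the same quadruples $(\alpha_i,\nu_i,\kappa_i,\sigma_i)$.

Appendix A contains the complete proof. It shows that agreement of $H_1$ and $H_2$ on an unbounded subset of $(0,\infty)$ is already enough.

The other theorem of [2] concerns the method of log-cumulants (MoLC). Given observations $r_1,\dots,r_N$ with $N\geqslant3$, put

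$$k_1=\frac1N\sum_{i=1}^N\log r_i,\qquad k_2=\frac1{N-1}\sum_{i=1}^N(\log r_i-k_1)^2,$$

$$k_3=\frac N{(N-1)(N-2)}\sum_{i=1}^N(\log r_i-k_1)^3.$$

With $\Psi(n,\cdot)$ denoting the $(n+1)$th derivative of $\log\Gamma$, the MoLC estimate is the solution $(\nu,\kappa,\sigma)\in(0,\infty)^3$ of

$$k_1=\log\sigma+\frac{\Psi(0,\kappa)}{\nu},\qquad k_2=\frac{\Psi(1,\kappa)}{\nu^2},\qquad k_3=\frac{\Psi(2,\kappa)}{\nu^3}.\tag{3}$$

**Theorem 2.** Let $r_1,r_2,\dots$ be independent observations from a single GΓD with positive parameters. Almost surely, system (3) has a unique solution for all large $N$, and this solution converges to the true parameters. In particular, the MoLC estimate is consistent.

The proof in Appendix B is included so that both theorems of [2] are covered, and we claim no novelty for it. Strong consistency of MoLC is studied in [10], and the existence and uniqueness of log-moment estimates for the GΓD in [11].

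Finally, (1) remains a density for $\nu<0$ if its leading factor $\nu$ is replaced by $|\nu|$. This extension is needed to include the Lévy law ($\nu=-1$, $\kappa=1/2$), which [2] lists among the special cases.

**Theorem 3.** Theorem 1 remains true when the powers $\nu_i$ are arbitrary nonzero real numbers, possibly of different signs, and the shapes and scales are positive.

This is proved in Appendix C, with the identity theorem for entire functions as the only additional tool.

## 3. COMPARISON WITH EARLIER PROOFS

The proof outlined in [2] has four steps:

1. Compute the transform $\sigma^t\,\Gamma(\kappa+t/\nu)/\Gamma(\kappa)$ of the density.
2. Expand the ratio of two such transforms by Stirling's formula, on the scales $t\log t$, $t$ and $\log t$.
3. Define a three-clause total order on the parameters and check it against the expansion.
4. Invoke the criterion of [6], which carries out the elimination of components.

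Appendix A needs none of these steps. The logarithm of (1) is already elementary, so an exact identity replaces the first two, and $\Gamma(\kappa)$ enters only as a nonzero constant. The last two are replaced by taking the largest of finitely many numbers at a single point $r$. This also avoids the sorting of parameters that is customary in arguments based on density tails. No induction and no result on mixtures is used.

We were able to consult only the abstract of [3], so this step-by-step comparison does not extend to the proof given there.

## 4. CONCLUSIONS

Finite GΓD mixtures with positive parameters are identifiable because no two different components have tails of comparable size, and this can be read directly from the density. The same observation shows that two different mixtures of this kind differ at every sufficiently large amplitude. When negative powers are allowed, different components can have comparable right tails, but a dominant term can still be found along a line in the complex plane.

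## APPENDIX A. THEOREM 1 PROOF

In $H_1-H_2$, collect the terms with the same parameter triple and discard those whose coefficient is zero. The conclusion of the theorem says exactly that no term is left. Suppose instead that

$$H_1-H_2=f_1+\dots+f_m,\qquad f_i(r)=c_i\,\mathcal G(r|\nu_i,\kappa_i,\sigma_i),$$

with $m\geqslant1$, all $c_i\neq0$, and distinct triples. For $i\ne j$, formula (1) gives

$$\log\left|\frac{f_i(r)}{f_j(r)}\right|=\left[\left(\frac r{\sigma_j}\right)^{\nu_j}-\left(\frac r{\sigma_i}\right)^{\nu_i}\right]+(\kappa_i\nu_i-\kappa_j\nu_j)\log r+\text{const}.\tag{4}$$

This tends to $+\infty$ or $-\infty$ as $r\to\infty$. Indeed, if $(\nu_i,\sigma_i)\ne(\nu_j,\sigma_j)$, the bracket is asymptotic to a nonzero multiple of $r^{\max(\nu_i,\nu_j)}$, which outgrows $\log r$. Otherwise the bracket vanishes, and the coefficient of $\log r$ is $(\kappa_i-\kappa_j)\nu_i\ne0$.

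Hence, at every sufficiently large $r$, all the quantities (4) exceed $\log m$ in absolute value. If $M>0$ is the largest of the numbers $|f_i(r)|$ at such a point, each of the others is less than $M/m$. Therefore

$$|H_1(r)-H_2(r)|\geqslant M-(m-1)\frac Mm>0,$$

which contradicts $H_1\equiv H_2$. ∎

## APPENDIX B. THEOREM 2 PROOF

For $p\geqslant2$ let $S_p(\kappa)=\sum_{n\geqslant0}(n+\kappa)^{-p}$. These series converge locally uniformly on $(0,\infty)$, so $S_p'=-pS_{p+1}$. The standard polygamma series [12, 6.4.10] read $\Psi(1,\kappa)=S_2(\kappa)$ and $\Psi(2,\kappa)=-2S_3(\kappa)$.

The positive function $\rho=S_3/S_2^{3/2}$ satisfies

$$\frac{\rho'}{\rho}=\frac{3\,(S_3^2-S_2S_4)}{S_2S_3}<0,$$

by the Cauchy–Schwarz inequality for the nonproportional sequences $(n+\kappa)^{-1}$ and $(n+\kappa)^{-2}$. Thus $\rho$ maps $(0,\infty)$ onto an open interval $J$ and has a continuous inverse.

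Eliminating $\nu$ from the last two equations of (3) gives $\rho(\kappa)=-k_3/(2k_2^{3/2})$. So (3) is solvable exactly on the open set

$$U=\left\{(k_1,k_2,k_3):\ k_2>0,\ -k_3/(2k_2^{3/2})\in J\right\}.$$

On $U$ its unique solution is

$$\hat\kappa=\rho^{-1}\!\left(-\frac{k_3}{2k_2^{3/2}}\right),\qquad \hat\nu=\left[\frac{\Psi(1,\hat\kappa)}{k_2}\right]^{1/2},\qquad \hat\sigma=\exp\left[k_1-\frac{\Psi(0,\hat\kappa)}{\hat\nu}\right],\tag{5}$$

which depends continuously on $(k_1,k_2,k_3)$.

Now let $(\nu,\kappa,\sigma)$ be the true parameters. The substitution $u=(r/\sigma)^\nu$ gives

$$\mathbb E\,e^{t\log r_1}=\sigma^t\,\frac{\Gamma(\kappa+t/\nu)}{\Gamma(\kappa)},\qquad t>-\kappa\nu.$$

This is finite near $t=0$, so $\log r_1$ has moments of all orders. Differentiating its logarithm at $t=0$ shows that the mean, variance and third central moment of $\log r_1$ are the right-hand sides of (3). They form a point $k^*\in U$, at which (5) returns the true parameters.

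The strong law of large numbers, applied to $(\log r_i)^j$ for $j=1,2,3$, gives $(k_1,k_2,k_3)\to k^*$ almost surely. Since $U$ is open and (5) is continuous, the theorem follows. ∎

## APPENDIX C. THEOREM 3 PROOF

Suppose that $H_1\equiv H_2$ and that $m\geqslant1$ terms of $H_1-H_2$ remain after equal triples are collected. Multiplying by $r$ and setting $r=e^z$, we obtain, for real $z$,

$$\sum_{j=1}^m d_jE_j(z)=0,\qquad E_j(z)=\exp\left(a_jz-b_je^{\nu_jz}\right).\tag{6}$$

Here $d_j\ne0$, $a_j=\kappa_j\nu_j$ and $b_j=\sigma_j^{-\nu_j}>0$, and the triples $(\nu_j,b_j,a_j)$ are distinct. The functions $E_j$ are entire, so (6) holds for all complex $z$.

Replacing $z$ by $-z$ changes the signs of all $\nu_j$ and $a_j$, so we may assume that some $\nu_j$ is positive. Number the terms so that $(\nu_1,b_1,a_1)$ is the lexicographically largest triple. Then $\nu_1>0$.

Take $z=x+\mathrm i\pi/\nu_1$ with $x$ real. On this line $e^{\nu_1z}=-e^{\nu_1x}$, while $|e^{\nu_jz}|=e^{\nu_jx}$ for every $j$. Consequently, for $j\ne1$,

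$$\log\left|\frac{E_j(z)}{E_1(z)}\right|\leqslant\left[b_je^{\nu_jx}-b_1e^{\nu_1x}\right]+(a_j-a_1)x.$$

The right-hand side tends to $-\infty$ as $x\to+\infty$. Indeed, by maximality, either the bracket is asymptotic to a negative multiple of $e^{\nu_1x}$, or it vanishes and $a_j<a_1$. Dividing (6) by $E_1(z)$ and letting $x\to+\infty$ gives $d_1=0$, a contradiction. ∎
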